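\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{theoremA}{Theorem A}

\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\boldu}{\mathbf{u}}
\newcommand{\boldv}{\mathbf{v}}
\newcommand{\boldw}{\mathbf{w}}
\newcommand{\boldx}{\mathbf{x}}

\begin{document}

\title{Why Does the Fourier Estimate Work?\\A Short Proof for the Expected Diameter of Boolean Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dataset is informative when the hypotheses that fit it have little room to disagree. Raviv, Jain, and Bruck quantified this by the \emph{expected diameter}, and proved that for Boolean halfspaces it can be estimated from the low-degree empirical Fourier coefficients of almost every dataset of sufficiently large polynomial size. In this paper we give a short, self-contained proof of their theorem, by showing that the estimator and the correlation that it estimates are each close to~$1$. The only facts that we quote are Parseval's identity, the Cauchy--Schwarz inequality, and Hoeffding's inequality. The proof also more than halves the exponent in the number of data points, and its error bound does not depend on the distribution of the hypotheses.
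\end{abstract}

\section{Introduction}\label{section:introduction}
What can be learned from data depends on how much the data leaves undecided. If two hypotheses fit all the given labels and still disagree on many unseen points, then no learning algorithm can be accurate for both. Raviv, Jain, and Bruck~\cite{RJB} therefore proposed to grade a dataset by its \emph{expected diameter}, the average distance between two independently drawn hypotheses that fit it.

Evaluating this quantity appears to require sampling such hypotheses, which may be difficult. The main theorem of~\cite{RJB} avoids sampling in the case of Boolean halfspaces. It states that for almost every large dataset, the sum of the squared low-degree empirical Fourier coefficients approximates the expected correlation of two consistent hypotheses, which determines the expected diameter.

The proof in~\cite{RJB} revolves around the average~$H$ of the consistent hypotheses. It writes the expected correlation as the total Fourier weight of~$H$, transfers sampling estimates from individual halfspaces to~$H$, and derives a Fourier concentration bound for~$H$ from a theorem of Peres. The last step costs a factor that depends on the distribution of the hypotheses.

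\paragraph*{Our Contribution}
We show that the function~$H$, and all three steps that involve it, can be dispensed with. A typical sample nearly preserves all inner products among halfspaces and parities. This one property forces any two consistent hypotheses to have correlation close to~$1$. It also forces the estimator to be close to the low-degree weight of a single halfspace, which is again close to~$1$. The theorem follows by subtraction (Section~\ref{section:Fourier}), and the distribution of the hypotheses plays no role. For coefficients of degree less than an integer~$a$ in dimension~$n$, we need $\omega(n^{a+1})$ points, compared with $\Omega(n^{2a+2+\lambda})$ in~\cite{RJB}.

Two facts about halfspaces are quoted in~\cite{RJB} without proof: a bound on their number, and Peres's bound on their Fourier tail. We prove the versions that we need in Section~\ref{section:basic}, the second by a short orthogonality argument. Notation and the exact statement from~\cite{RJB} appear in Section~\ref{section:preliminaries}.

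\section{Preliminaries}\label{section:preliminaries}
A \emph{halfspace} is a function $h:\{\pm1\}^n\to\{\pm1\}$ of the form $h=\sign(p)$, where $p(\boldx)=\boldw\cdot\boldx+\theta$ does not vanish on~$\{\pm1\}^n$. By taking~$|\theta|$ small, this includes the \emph{homogeneous} halfspaces $\sign(\boldw\cdot\boldx)$, under either convention $\sign(0)=1$ or $\sign(0)=-1$.

A \emph{dataset} $\cD$ consists of a \emph{sample} $\cX=(\boldx_1,\ldots,\boldx_k)$ of points in~$\{\pm1\}^n$, with repetitions allowed as in~\cite{RJB}, and of labels $y_1,\ldots,y_k$ assigned to these points by some homogeneous halfspace. We write~$\cH=\cH(\cD)$ for the set of \emph{consistent hypotheses}, i.e., homogeneous halfspaces~$h$ with $h(\boldx_i)=y_i$ for all~$i\in[k]\triangleq\{1,\ldots,k\}$. For real functions on the cube let $\inp{f}{g}\triangleq\E_\boldx f(\boldx)g(\boldx)$, where~$\boldx$ is uniform. Two hypotheses disagree on a fraction $d(h_1,h_2)=\frac12(1-\inp{h_1}{h_2})$ of the cube.

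\begin{definition}[\cite{RJB}]
The \emph{expected diameter} of~$\cD$ under a distribution~$\mu$ on~$\cH$ is $\E_{h_1,h_2}d(h_1,h_2)$, where~$h_1$ and~$h_2$ are drawn independently from~$\mu$.
\end{definition}

It thus suffices to estimate $\E_{h_1,h_2}\inp{h_1}{h_2}$. With the \emph{parities} $\chi_S(\boldx)\triangleq\prod_{j\in S}x_j$ for $S\subseteq[n]$, the estimator of~\cite{RJB} is
\begin{align*}
L_a\triangleq\sum_{|S|<a}\ell(S)^2,\qquad\text{where}\qquad \ell(S)\triangleq\frac1k\sum_{i=1}^k y_i\chi_S(\boldx_i).
\end{align*}

\subsection{Previous Work}
The theorem that we reprove is the following. It involves the parameter $c(\mu)\triangleq|\cH|\sum_{h\in\cH}\mu(h)^2$, called~$c(\cH)$ in~\cite{RJB}. This parameter is at least~$1$ by Cauchy--Schwarz, and equals~$1$ when~$\mu$ is uniform.

\begin{theoremA}[{\cite[Thm.~1]{RJB}}]
Fix $a,\lambda>0$ and let $k=\Omega(n^{2a+2+\lambda})$. Outside an exponentially small fraction of the datasets,
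\begin{align*}
\E_{h_1,h_2}\inp{h_1}{h_2}-c(\mu)\cdot O(1/\sqrt a)-o(1)\le L_a\le \E_{h_1,h_2}\inp{h_1}{h_2}+o(1).
\end{align*}
Hence, if~$c(\mu)$ is bounded, then polynomial time and polynomially many points suffice to estimate $\E_{h_1,h_2}\inp{h_1}{h_2}$ to any fixed precision with high probability.
\end{theoremA}

The proof in~\cite{RJB}, which is the only one known to us, excludes a fraction~$e^{-n}$ of the samples and covers all labelings of the others. We retain its use of Hoeffding's inequality with a union bound over all halfspaces. The expected diameter also appears in the work of Tosh and Dasgupta on active learning~\cite{TD}, and the use of low-degree empirical coefficients goes back to Linial, Mansour, and Nisan~\cite{LMN}.

The ideas that we combine are classical. That consistent hypotheses from a small class are close to each other is the Occam's razor principle of Blumer et al.~\cite{Occam}; our simplification comes from noticing that it applies throughout the range of Theorem~A. Lemma~\ref{lemma:count} rests on Chow's uniqueness argument~\cite{Chow}. Lemma~\ref{lemma:tail} is the Fourier form of Peres's theorem~\cite{Peres}, and both the random partition and the signs of block sums in its proof are due to Peres. The textbook route~\cite[Sec.~5.5]{ODonnell} bounds the total influence of halfspaces, reduces noise sensitivity to total influence (see also~\cite[Sec.~7]{DRST}), and converts noise sensitivity to Fourier concentration as in~\cite{KOS}. We condense these stages into one computation on the spectrum.

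\subsection{Mathematical Background}
\paragraph*{Fourier Expansion~\cite[Ch.~1]{ODonnell}}
The parities form an orthonormal basis, so every real function on the cube can be written as $f=\sum_S\hat f(S)\chi_S$ with $\hat f(S)\triangleq\inp{f}{\chi_S}$. Parseval's identity states that $\sum_S\hat f(S)^2=\inp{f}{f}$, which is~$1$ when~$f$ takes values in~$\{\pm1\}$. The \emph{Fourier tail} of~$f$ is $W^{\ge a}[f]\triangleq\sum_{|S|\ge a}\hat f(S)^2$.

\paragraph*{Hoeffding's Inequality~\cite{Hoeffding}}
For every~$\epsilon>0$, the average of~$k$ independent random variables with values in~$[-1,1]$ differs from its expectation by more than~$\epsilon$ with probability at most~$2e^{-k\epsilon^2/2}$.

\section{Basic Relations}\label{section:basic}
Neither lemma in this section involves the dataset. Let~$\cF$ be the set of all halfspaces and all parities on~$\{\pm1\}^n$.

\begin{lemma}\label{lemma:count}
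$|\cF|\le 2^{(n+1)^2}$.
\end{lemma}
\begin{proof}
Suppose that halfspaces~$g$ and $h=\sign(p)$ have the same Fourier coefficients at all~$S$ with~$|S|\le1$. Since~$p$ is affine, $\inp{g}{p}=\inp{h}{p}=\E_\boldx|p(\boldx)|$. As $gp\le|p|$ pointwise and~$p$ never vanishes, this forces~$g=h$. A halfspace is thus determined by~$n+1$ coefficients, each of which is an average of~$2^n$ signs. Therefore $|\cF|\le(2^n+1)^{n+1}+2^n\le(2^n+2)^{n+1}\le2^{(n+1)^2}$.
\end{proof}

\begin{lemma}\label{lemma:tail}
Every halfspace~$h$ and every integer~$a\ge1$ satisfy $W^{\ge a}[h]\le3/\sqrt a$.
\end{lemma}
\begin{proof}
By Parseval's identity we may assume that~$a\ge2$. Write $h=\sign(p)$ with $p(\boldx)=\boldw\cdot\boldx+\theta$. For $B\subseteq[n]$ let~$\boldx^B$ be~$\boldx$ with the entries in~$B$ negated, and let
\begin{align*}
h_B(\boldx)\triangleq\frac{h(\boldx)-h(\boldx^B)}{2}=\sum_{S:\,|S\cap B|\text{ odd}}\hat h(S)\chi_S(\boldx).
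\end{align*}
Let $s_B(\boldx)\in\{0,\pm1\}$ be the sign of $p(\boldx)-p(\boldx^B)=2\sum_{i\in B}w_ix_i$, taken to be~$0$ when this sum is~$0$. Then
\begin{align}\label{equation:block}
\sum_{S:\,|S\cap B|\text{ odd}}\hat h(S)^2=\inp{h_B}{h_B}\overset{(\dagger)}{=}\inp{h_B}{s_B}\overset{(\ddagger)}{=}\inp{h}{s_B}.
\end{align}
Here~$(\dagger)$ holds because wherever $h_B(\boldx)\ne0$, the values $p(\boldx)$ and~$p(\boldx^B)$ have opposite signs, so that $s_B(\boldx)=h_B(\boldx)$. For~$(\ddagger)$, substitute $\boldx\mapsto\boldx^B$ in the second term of~$h_B$ and use $s_B(\boldx^B)=-s_B(\boldx)$.

Now partition~$[n]$ into blocks $B_1,\ldots,B_a$, some of which may be empty. The functions~$s_{B_j}$ have mean zero and depend on disjoint sets of variables, so they are orthogonal, and their sum has norm at most~$\sqrt a$. Summing~\eqref{equation:block} over the blocks and applying Cauchy--Schwarz gives
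\begin{align}\label{equation:partition}
\sum_{j=1}^a\ \sum_{S:\,|S\cap B_j|\text{ odd}}\hat h(S)^2=\inp{h}{s_{B_1}+\cdots+s_{B_a}}\le\sqrt a.
\end{align}
Finally, assign each coordinate to a uniformly random block, independently of the others. If~$|S|\ge a$, then $|S\cap B_j|$ is odd with probability $\frac12\left(1-(1-2/a)^{|S|}\right)\ge\frac12(1-e^{-2})>\frac13$. Taking expectations in~\eqref{equation:partition} yields $\frac a3W^{\ge a}[h]\le\sqrt a$.
\end{proof}

\section{Fourier Approximation of the Expected Diameter}\label{section:Fourier}
Fix positive integers~$n$, $k$, and~$a$. Let~$N$ be the number of sets $S\subseteq[n]$ with~$|S|<a$, and let
\begin{align*}
\epsilon\triangleq\frac{3(n+1)}{\sqrt k},\qquad\delta\triangleq\epsilon\sqrt N.
\end{align*}
We call a sample~$\cX$ \emph{faithful} if
\begin{align}\label{equation:faithful}
\left|\frac1k\sum_{i=1}^kf(\boldx_i)g(\boldx_i)-\inp{f}{g}\right|\le\epsilon\quad\text{for all }f,g\in\cF.
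\end{align}
By Hoeffding's inequality and a union bound, the fraction of unfaithful samples is at most $2|\cF|^2e^{-k\epsilon^2/2}$. Every sample has between~$1$ and~$|\cF|$ labelings, so the fraction of datasets whose sample is unfaithful is at most~$|\cF|$ times as large. By Lemma~\ref{lemma:count}, both fractions are at most $2\cdot8^{(n+1)^2}e^{-9(n+1)^2/2}\le e^{-(n+1)^2}$.

Consider any dataset with a faithful sample, and any $h_1,h_2\in\cH$. First apply~\eqref{equation:faithful} to the pair~$(h_1,h_2)$. Since $h_1(\boldx_i)h_2(\boldx_i)=y_i^2=1$ for every~$i$, we get
\begin{align}\label{equation:correlation}
1-\epsilon\le\inp{h_1}{h_2}\le1.
\end{align}
Next apply~\eqref{equation:faithful} to the pairs~$(h_1,\chi_S)$, which gives $|\ell(S)-\hat h_1(S)|\le\epsilon$. Hence $(\ell(S))_{|S|<a}=\boldu+\boldv$, where $\boldu=(\hat h_1(S))_{|S|<a}$ and $\norm{\boldv}\le\delta$. By Parseval's identity $\norm{\boldu}^2=1-W^{\ge a}[h_1]\le1$, so $|\boldu\cdot\boldv|\le\delta$, and expanding $L_a=\norm{\boldu+\boldv}^2$ gives
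\begin{align}\label{equation:estimator}
1-W^{\ge a}[h_1]-2\delta\le L_a\le1-W^{\ge a}[h_1]+2\delta+\delta^2.
\end{align}
We have~$\epsilon\le\delta$, and $0\le W^{\ge a}[h_1]\le3/\sqrt a$ by Lemma~\ref{lemma:tail}. Comparing~\eqref{equation:correlation} with~\eqref{equation:estimator} therefore proves the following.

\begin{theorem}\label{theorem:main}
For every dataset with a faithful sample, and all $h_1,h_2\in\cH$,
\begin{align*}
\inp{h_1}{h_2}-\frac{3}{\sqrt a}-2\delta\le L_a\le\inp{h_1}{h_2}+3\delta+\delta^2.
\end{align*}
Faithfulness fails for at most a fraction~$e^{-(n+1)^2}$ of the samples, and for at most the same fraction of the datasets.
\end{theorem}

Since the bound holds for each pair of hypotheses, it can be averaged under any distribution.

\begin{corollary}\label{corollary:main}
Fix a real~$a>0$ and let $k=\omega(n^{\lceil a\rceil+1})$. For every dataset with a faithful sample, and every distribution~$\mu$ on~$\cH$,
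\begin{align*}
\E_{h_1,h_2}\inp{h_1}{h_2}-\frac{3}{\sqrt a}-o(1)\le L_a\le\E_{h_1,h_2}\inp{h_1}{h_2}+o(1),
\end{align*}
where the~$o(1)$ terms depend only on~$n$, $k$, and~$a$. In particular, Theorem~A holds.
\end{corollary}
\begin{proof}
Since $L_a=L_{\lceil a\rceil}$, we may apply Theorem~\ref{theorem:main} with~$\lceil a\rceil$ and average over~$h_1,h_2$. Here $N\le(n+1)^{\lceil a\rceil-1}$, so $\delta^2\le9(n+1)^{\lceil a\rceil+1}/k=o(1)$. The inequalities of Theorem~A follow because $2a+2+\lambda>\lceil a\rceil+1$ and~$c(\mu)\ge1$. For a fixed precision~$\gamma>0$, take $a=\lceil36/\gamma^2\rceil$ and $k=n^{a+2}$. The error is then at most $\gamma/2+o(1)$, and~$L_a$ is computed from its definition in $O(akN)$ arithmetic operations, which is polynomial in~$n$.
\end{proof}

The proof also clarifies the scope of the theorem. By~\eqref{equation:correlation}, almost every dataset with $k=\omega(n^2)$ points has expected diameter~$o(1)$. By~\eqref{equation:estimator}, the error of~$L_a$ in Corollary~\ref{corollary:main} is, up to~$o(1)$, the Fourier tail of the labeling halfspace. Appendix~\ref{appendix:necessity}, which is not needed for the results above, shows that Theorem~A itself implies a tail bound, and that our number of points is within a factor~$n^2$ of the best possible for~$L_a$.

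\appendices
\section{Two necessary conditions}\label{appendix:necessity}
In both remarks~$a$ is a fixed positive integer, and the exceptional fraction refers to samples, as in the proof in~\cite{RJB}.

\paragraph*{The Fourier Tail}
Fix a homogeneous halfspace~$h$, regard it as a function of~$n$ variables by adding zero weights, and let $n\to\infty$ with $k=n^{2a+3}$. The added variables do not change~$W^{\ge a}[h]$. For large~$n$, choose a sample that is faithful and is not exceptional in Theorem~A, label it by~$h$, and let~$\mu$ be uniform. Inequalities~\eqref{equation:correlation} and~\eqref{equation:estimator}, which do not use Lemma~\ref{lemma:tail}, show that $\E_{h_1,h_2}\inp{h_1}{h_2}-L_a\to W^{\ge a}[h]$. Theorem~A then gives $W^{\ge a}[h]=O(1/\sqrt a)$. Thus every proof of Theorem~A also proves Lemma~\ref{lemma:tail} for homogeneous halfspaces, up to the constant.

\paragraph*{The Number of Points}
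Let~$a\ge2$, and label a uniformly random sample by $h(\boldx)=x_1$. Then $\ell(\{1\})=1$, and every other~$\ell(S)$ is an average of~$k$ independent uniform signs, so $\E L_a=1+(N-1)/k$. Suppose that $L_a\le1+o(1)$ outside an exponentially small fraction of the samples, as the upper bound in Theorem~A requires. Since $L_a\le N=\Theta(n^{a-1})$ always holds, it follows that $\E L_a\le1+o(1)$, and hence $k=\omega(n^{a-1})$.

\end{document}
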